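# Hölder Separability of Monotone Set Functions: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Set containment can be tested by embedding multisets as vectors and comparing the vectors entry by entry. Sarangi, Sverdlov, Dym and De proved that a random sum-pooled network with a hat activation gives a stable test: its expected one-sided gap is at least a constant times the square of an asymmetric matching distance. We give a short, self-contained proof of this theorem. One greedy matching identifies a region of parameters on which the gap exceeds a fixed constant, and the measure of this region is quadratic in the distance. The argument uses only uniform continuity and a union bound. It also removes the differentiability and positive-slope assumptions, so the theorem holds for every hat activation.

## 1 Introduction

A multiset $S$ is contained in a multiset $T$, written $S\subseteq T$, if no element occurs more often in $S$ than in $T$. In containment search, one maps multisets to vectors by a function $F$ and replaces the question $S\subseteq T$ by the entrywise comparison $F(S)\le F(T)$.

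**Monotone and separable functions.** Sarangi et al. [1] call $F$ *monotone and separable* (MAS) if the two comparisons always agree. They show that no finite-dimensional MAS function exists on an infinite ground set, even for multisets of size two. Their remedy is a random function that is monotone for every parameter and separates each non-contained pair with positive probability. The main guarantee for this model is their theorem "$F$ is lower Hölder", which makes the separation quantitative. This is the theorem we reprove.

**Related works.** Hölder stability in expectation is due to Davidson and Dym [2], who studied it for the symmetric Wasserstein distance. The one-sided version was proved in [1] and appears again, with the same assumptions on the activation, in Sverdlov's thesis [3, Theorem 5.3.8]. We know of no other treatment. The dimension bounds of [1] for finite ground sets already have short proofs in the theory of order dimension, which we recall in Appendix A.

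**Summary of our goal.** We keep one idea from [1]: place the activation on a point of $S$ whose nearby points in $T$ are almost cancelled by other points of $S$. Our goal is to remove the three technical parts that were needed to carry this idea out.

### 1.1 Main Results

**A short proof of Hölder separability.** Theorem 2 shows that a gap of fixed size occurs with probability at least quadratic in the distance. The Hölder theorem of [1] and its companion on separation probabilities both follow at once (Corollary 3). The proofs compare as follows.

| Task | Proof in [1] | Proof here |
|---|---|---|
| Find the point of $S$ | Optimal coupling, a walk in an auxiliary digraph, and an exchange along a cycle | One greedy pass and one maximum |
| Handle the random direction | A new optimal coupling for each direction, a sliced-distance inequality, and Jensen's inequality | One union bound over at most $k$ vectors |
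| Handle the bias and scale | Upper and lower derivative bounds and a logarithmic double integral | A product of two interval lengths |

**Weaker assumptions.** The activation need not be differentiable or Lipschitz, and it may be flat at the ends of its support. For $d\ge2$, the same parameter distribution works for every compact ground set in $\mathbb R^d$, without rescaling.

**Summary of contributions.** **(1)** We give a simpler proof of the lower Hölder theorem. **(2)** We extend it to all hat activations. **(3)** As an independent complement, we obtain a polynomial constant for ground sets in the ball of radius $1/2$ (Proposition 4).

## 2 Hölder separability of hat networks

**Notation.** Let $\mathcal P_{\le k}(V)$ be the collection of multisets with at most $k$ elements from $V\subset\mathbb R^d$. Norms of vectors are Euclidean, $[s]=\{1,\dots,s\}$, and $[t]_+=\max(t,0)$. For $S=\{\!\{x_1,\dots,x_s\}\!\}$ and $T=\{\!\{y_1,\dots,y_N\}\!\}$ with $s\le N$, the asymmetric distance of [1] is
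$$\Delta(S,T)=\min_{\tau:[s]\to[N]\text{ injective}}\ \sum_{i=1}^s\|x_i-y_{\tau(i)}\|.$$
As in [1], it is defined only when $|S|\le|T|$.

A *hat activation* is a continuous, compactly supported function $\sigma:\mathbb R\to[0,\infty)$ that is not identically zero. We study the random set function
$$f(S)=\sum_{x\in S}\sigma\Big(\frac{a^\top x+b}{c}\Big),$$
where $a,b,c$ are independent and uniform on $\mathbb S^{d-1}$, $[-1,1]$ and $(0,2]$, respectively.

**Proofs.** Complete proofs are in Appendix B. They use no result of [1].

### 2.1 A gap in the greedy matching

A point of $S$ that is far from all of $T$ would be easy to detect, but there may be none. For example, take $S=\{\!\{0,0\}\!\}$ and $T=\{\!\{0,1\}\!\}$. The next lemma shows that such a point appears once some much closer pairs are set aside.

**Lemma 1 (Greedy gap).** *Let $1\le|S|\le|T|\le k$ and $0<\varepsilon<1$. There are enumerations $S=\{\!\{x_1,\dots,x_s\}\!\}$ and $T=\{\!\{y_1,\dots,y_N\}\!\}$, and an index $j\in[s]$, such that $r=\|x_j-y_j\|$ satisfies*
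$$\|x_i-y_i\|\le\varepsilon r\quad(i<j),\qquad\|x_j-y_i\|\ge r\quad(i\ge j),\qquad r\ge\frac{\varepsilon^k}{k}\,\Delta(S,T).$$

**Proof idea.** Match each $x_i$ in turn to a nearest unused point $y_i$, and let $j$ maximize $\varepsilon^j\|x_j-y_j\|$.

### 2.2 Separation by a fixed margin

**Theorem 2 (Fixed margin).** *Let $V\subset\mathbb R^d$ be compact, with $V\subseteq[-1,1]$ if $d=1$. Let $\sigma$ be a hat activation and let $k\ge1$. There are $h,C>0$ such that, for all $S,T\in\mathcal P_{\le k}(V)$ with $|S|\le|T|$,*
$$\mathbb P\big(f(S)-f(T)\ge h\big)\ \ge\ C\,\Delta(S,T)^2 .$$

**Proof idea.** Place on $x_j$ a hat whose width is a small multiple of $r$. For suitable directions, it misses the points $y_i$ with $i\ge j$ and takes almost equal values on each earlier pair. The scale $c$ and the bias $b$ can each vary over an interval of length proportional to $r$, which gives the exponent $2$.

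**Corollary 3 (The stability theorems of [1]).** *In the setting of Theorem 2, the following hold.*

1. *Let $M_2:\mathbb R\to\mathbb R$ be increasing and lower Lipschitz: for some $\ell>0$, we have $M_2(u)-M_2(v)\ge\ell(u-v)$ whenever $u\ge v$. Then $F=M_2\circ f$ is monotone for every $(a,b,c)$, and*
$$\mathbb E\,[F(S)-F(T)]_+\ \ge\ \ell hC\,\Delta(S,T)^2 .$$
2. *If $\mathbf f=(f_1,\dots,f_m)$ consists of $m$ independent copies of $f$, then*
$$\mathbb P\big(\mathbf f(S)\le\mathbf f(T)\big)\ \le\ \big(1-C\,\Delta(S,T)^2\big)^m .$$

**How do the hypotheses compare?** The outer map $M_2$ is assumed increasing throughout [1]. The theorem there also requires $\sigma$ to be piecewise continuously differentiable, with positive slope at the left end of its support. We need neither condition on $\sigma$.

The proof in [1] assumes, in every dimension, that $V$ lies in the unit ball. It treats a set of radius $B$ by rescaling $b$ and $c$, which amounts to applying the result to $V/B$. Corollary 3 therefore covers that version too. We need the normalization only when $d=1$, and there it cannot be dropped: if $V=[10,11]$ and $\sigma$ is supported in $[0,1]$, then $f$ vanishes identically.

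### 2.3 A polynomial constant

Like the constant obtained in [1], our $C$ decays at least exponentially in $k$. This loss can be avoided when the ground set is well inside the range of the bias. The following result is not used above.

**Proposition 4.** *Suppose $\|x\|\le1/2$ for all $x\in V$. Let $\sigma\ge0$ be integrable, with $\sigma(t)=0$ for $|t|\ge L$, where $L\ge1$. For all $S,T\in\mathcal P_{\le k}(V)$ with $|S|\le|T|$,*
$$\mathbb E\,[f(S)-f(T)]_+\ \ge\ \frac{\|\sigma\|_{L^1}}{256\,L^2\,d\,k^6}\ \Delta(S,T)^2 .$$

**Proof idea.** After integration over $b$, every point has the same mass. It then suffices to count points, and Hall's theorem supplies a part of $S$ that outnumbers its neighbours in $T$.

## 3 Conclusion and Future Work

Quadratic Hölder separability follows from a gap in a greedy matching, together with continuity and compact support of the activation. The optimality of the matching and the slope of the activation play no role. It would be interesting to find the best dependence of the constant on $k$ and $d$.

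## 4 Limitations

- As in [1], the guarantees concern random parameters and say nothing about trained networks.
- The constant in Theorem 2 is not optimized in $k$ or $d$. Proposition 4 improves it under an extra assumption on $V$.
- The new proofs concern stability. We claim no novelty for the arguments in Appendix A.

# Appendix

## A Further discussion of related work

**Origins of the ingredients.** Lemma 1 takes the place of Claim 1 in the proof of [1], and the cancellation of close pairs comes from that proof. The nearest-unused-point rule is the usual greedy algorithm for online matching [4]. Searching for a gap between scales is a standard device. So is the union bound for random projections, and a statement of that kind is Observation 3 in [1]. The use of Hall's theorem [5] to certify a large matching distance is classical.

**Dimension bounds.** For $|V|=n$, the least dimension of a MAS function on $\mathcal P_{\le k}(V)$ is the order dimension of this poset. Lewis and Souza [6, Lemmas 3.1 and 3.3], building on work of Dushnik and of Füredi and Kahn, bound it by $\lceil(k+1)^2\ln n\rceil$ for $k<n$. Together with Spencer's theorem [7], their Lemma 3.1 shows that it is $\Theta_k(\log\log n)$ for fixed $k\ge2$. For the reader's convenience, here are direct versions of the known arguments. They imply the bounded-cardinality bounds of [1].

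*Upper bound, after [6].* For a bijection $\pi:V\to[n]$, the function $G_\pi(S)=\sum_{x\in S}(k+1)^{\pi(x)}$ is monotone. If $S\not\subseteq T$, cancel their common elements. Some $v$ remains in $S$, and the remainder of $T$ is supported in a $k$-set $U$ that avoids $v$. If $\pi$ ranks $v$ above all of $U$, then $G_\pi(S)>G_\pi(T)$. A random $\pi$ does this with probability $1/(k+1)$. Hence $m$ independent bijections fail on some pair $(v,U)$ with probability less than $n^{k+1}e^{-m/(k+1)}$. This is at most $1$ when $m\ge(k+1)^2\ln n$.

*Lower bound in $n$, after [8].* Let $F:\mathcal P_{\le k}(V)\to\mathbb R^m$ be MAS, with $k\ge2$. Put $D(v,u)=\{i:F(\{v\})_i>F(\{u\})_i\}$. If $v\notin U$ and $1\le|U|\le k$, then some coordinate of $F(\{v\})$ exceeds that of $F(U)$. By monotonicity,
$$\bigcap_{u\in U}D(v,u)\ne\emptyset.\tag{$*$}$$
Thus the family $\mathcal D_v=\{D(v,u):u\ne v\}$ has no two disjoint members. Since $D(u,v)$ and $D(v,u)$ are disjoint, $\mathcal D_u\neq\mathcal D_v$ for $u\ne v$. So $|V|\le2^{2^m}$, which also rules out infinite ground sets.

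*Lower bound in $k$, as in [1].* Suppose $n\ge2k+1$ and $m<2k$. Let $w_i\in V$ maximize $F(\{\cdot\})_i$, and choose distinct $u,v\notin\{w_1,\dots,w_m\}$. By disjointness, we may assume $|D(v,u)|\le k-1$. Then $U=\{u\}\cup\{w_i:i\in D(v,u)\}$ violates $(*)$. Hence $m\ge2k$.

## B Proofs of the results

### B.1 Proof of Lemma 1

List $S$ in any order. For $i=1,\dots,s$, let $y_i$ be a nearest point to $x_i$ among the elements of $T$ not yet used. List the remaining elements of $T$ last. Put $r_i=\|x_i-y_i\|$, choose $j\in[s]$ to maximize $\varepsilon^jr_j$, and set $r=r_j$.

By maximality, $r_i\le\varepsilon^{j-i}r$ for every $i\in[s]$, which gives the first inequality. Each $y_i$ with $i\ge j$ was available at step $j$, which gives the second. The third follows from $\Delta(S,T)\le\sum_ir_i\le k\varepsilon^{-k}r$. ∎

### B.2 Proof of Theorem 2

**Constants.** The pairs $(a,b)$ and $(-a,-b)$ have the same law, so we may replace $\sigma(t)$ by $\sigma(-t)$. The set $\{\sigma>0\}$ is open and nonempty. We may therefore assume that $\sigma(t_0)=2h>0$ for some $t_0>0$. Fix the following numbers, none of which depends on $S$ or $T$.

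- Choose $L\ge1$ such that $\sigma(t)=0$ for $|t|\ge L$.
- By uniform continuity, choose $\eta\in(0,t_0)$ such that $|\sigma(u)-\sigma(v)|\le h/k$ whenever $|u-v|\le\eta$. On $I=[t_0-\eta,t_0+\eta]$ we have $\sigma\ge2h-h/k>0$, so $I\subset(0,L)$.
- Choose $R\ge1$ such that $\|x\|\le R$ on $V$, taking $R=1$ if $d=1$. Let $p=\mathbb P(0\le Ra_1\le1)$, where $a_1$ is the first coordinate of $a$. Then $p>0$: it equals $1/2$ if $d=1$, and the event contains an open band of the sphere if $d\ge2$.
- Since $\mathbb P(a_1=0)=0$, we can choose $\theta\in(0,1]$ such that $\mathbb P(|a_1|<\theta)\le p/(2k)$.

Set $\kappa=\theta/(4LR)$ and $\varepsilon=\eta\kappa<1$.

We may assume $\Delta(S,T)>0$. Apply Lemma 1 with this $\varepsilon$, and note that $0<r\le2R$. Write $z(x)=(a^\top x+b)/c$. Let $E$ be the event that all of the following hold:

- **(a)** $0\le a^\top x_j\le1$, and $|a^\top(x_j-y_i)|\ge\theta r$ for all $i\ge j$;
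- **(b)** $z(x_j)\in I$;
- **(c)** $\kappa r\le c\le2\kappa r$.

**The gap on $E$.** For $i\ge j$, we have $|z(y_i)-z(x_j)|\ge\theta r/(2\kappa r)\ge2L$. Since $|z(x_j)|<L$, this gives $\sigma(z(y_i))=0$. For $i<j$, we have $|z(x_i)-z(y_i)|\le\varepsilon r/(\kappa r)=\eta$. Dropping the nonnegative terms $\sigma(z(x_i))$ with $i>j$, we obtain
$$f(S)-f(T)\ \ge\ \sigma(z(x_j))-\sum_{i<j}\big|\sigma(z(x_i))-\sigma(z(y_i))\big|\ \ge\ 2h-\frac hk-(j-1)\frac hk\ \ge\ h .$$

**The probability of $E$.** For each fixed vector $v$, the variable $a^\top v$ has the law of $\|v\|a_1$. Since $\|x_j\|\le R$, the first condition in (a) holds with probability at least $p$. Since $\|x_j-y_i\|\ge r$ for $i\ge j$, each of the at most $k$ other conditions fails with probability at most $p/(2k)$. So (a) has probability at least $p/2$.

We have $2\kappa r\le1/L\le1$. Hence (c) has probability $\kappa r/2$, and it is independent of (a).

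Now fix $a$ and $c$ satisfying (a) and (c). Condition (b) says that $b$ lies in the interval $cI-a^\top x_j$. This interval is contained in $[-1,1]$, because $cI\subset[0,1]$ and $a^\top x_j\in[0,1]$. Its length is $2\eta c\ge2\varepsilon r$, so (b) has conditional probability at least $\varepsilon r$. Therefore
$$\mathbb P(E)\ \ge\ \frac p2\cdot\frac{\kappa r}{2}\cdot\varepsilon r\ \ge\ \frac{p\,\kappa\,\varepsilon^{2k+1}}{4k^2}\ \Delta(S,T)^2 .\qquad∎$$

### B.3 Proof of Corollary 3

The function $F$ is monotone because $\sigma\ge0$ and $M_2$ is increasing. On the event $f(S)-f(T)\ge h$ we have $F(S)-F(T)\ge\ell h$, so Theorem 2 gives the first bound. If $\mathbf f(S)\le\mathbf f(T)$, then this event fails in each of $m$ independent coordinates, which gives the second. ∎

### B.4 Proof of Proposition 4

We use two standard facts.

- **Hall's theorem [5].** If a finite bipartite graph has no matching that covers its left side, then some set $A$ of left vertices has fewer than $|A|$ neighbours.
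- **A small-ball bound.** For $0<\theta\le1$, we have $\mathbb P(|a_1|<\theta)\le\theta\sqrt d$. Indeed, the probability is $0$ for $d=1$ and $\frac2\pi\arcsin\theta\le\theta$ for $d=2$. For $d\ge3$, the density of $a_1$ is at most $\Gamma(\frac d2)\big/\big(\sqrt\pi\,\Gamma(\frac{d-1}2)\big)\le\sqrt{d/(2\pi)}$.

Assume $\Delta(S,T)>0$ and put $r=\Delta(S,T)/k\le1$. Join $x\in S$ to $y\in T$ when $\|x-y\|<r$, treating repeated elements as different vertices. A matching that covers $S$ would cost less than $\Delta(S,T)$, which is impossible. So some $A\subseteq S$ has a neighbourhood $A'\subseteq T$ with $|A'|<|A|$.

Let $\theta=1/(2k^2\sqrt d)$. By a union bound, with probability at least $1/2$,
$$|a^\top(x-y)|\ge\theta r\qquad\text{for all }x\in A,\ y\in T\setminus A'.$$
Fix such an $a$ and any $0<c\le c_0:=\theta r/(2L)$. As a function of $b$, the summand of a point $x$ has integral $c\|\sigma\|_{L^1}$. It vanishes outside the interval $J_x=\{b:|a^\top x+b|<\theta r/2\}$, which lies in $[-1,1]$.

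The set $J=\bigcup_{x\in A}J_x$ is disjoint from $J_y$ for every $y\in T\setminus A'$. Hence
$$\int_{-1}^1[f(S)-f(T)]_+\,db\ \ge\ \int_J\big(f(S)-f(T)\big)\,db\ \ge\ (|A|-|A'|)\,c\,\|\sigma\|_{L^1}\ \ge\ c\,\|\sigma\|_{L^1}.$$
The pair $(b,c)$ has density $1/4$, so
$$\mathbb E\,[f(S)-f(T)]_+\ \ge\ \frac12\cdot\frac14\int_0^{c_0}c\,\|\sigma\|_{L^1}\,dc\ =\ \frac{\|\sigma\|_{L^1}}{256\,L^2\,d\,k^6}\ \Delta(S,T)^2 .\qquad∎$$
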